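# Tight Quasi-Polynomial Bounds for Replicator Learning on Two Links of Equal Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence time of the replicator equation for weighted players on two parallel links with affine latencies of equal slope. This equation is the small-step limit of linear reward-inaction learning. Assume that every weight is at least ε and that every unilateral switch changes the mover's latency by at least ε. From a random start in a fixed box around the uniform profile, the worst-case median time to approach a Nash equilibrium is

$$\exp\Big(\frac{\ln^2(1/\varepsilon)}{2\ln(1+\sqrt2)}+O(\ln(1/\varepsilon))\Big).$$

The lower bound holds for every start in the box and uses O(ln(1/ε)) players with Pell-number weights. The upper bound holds for any number of players.

*Keywords:* learning algorithm, routing game, replicator equation, convergence time, lower bound

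## 1. Introduction

Barth, Bournez, Boussaton and Cohen [2] study weighted players who route through a network with affine latencies and learn by linear reward-inaction. They pass to a replicator equation and give a potential function for it. They leave the convergence time as the next question.

We answer this question for two parallel links whose latencies have the same slope. The game itself is easy: with N players, any sequence of improving moves ends after at most N² moves. One might therefore expect learning to take time polynomial in 1/ε, where ε is a lower bound on the weights and on the effect of a switch.

It does not. We construct games with a unique equilibrium from which the replicator equation stays away for time $(1/\varepsilon)^{\frac12\log_{1+\sqrt2}(1/\varepsilon)-O(1)}$. This holds whenever all initial probabilities lie in [1/4, 3/4]. In terms of the number of players, the time is $e^{\Omega(N^2)}$. So no polynomial rate can be added to the results of [2], even on this network.

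We also prove that these games are the worst possible, up to a factor polynomial in 1/ε. In every game of the class, from all but a small fraction of those starts, the trajectory settles at a pure equilibrium within the same quasi-polynomial time. The proof has three steps:

1. A volume argument shows that players are rarely undecided.
2. The trajectory is then shown to follow an improvement path of the pure game, although many players may change links at once.
3. The long waits along such a path obey an inequality whose extremal solution is the Pell recurrence.

The bounds concern the differential equation. They carry over to the stochastic algorithm in the sense used in [2], with the game fixed and the step size tending to 0.

## 2. Related Work

Sastry, Phansalkar and Thathachar [13] proved the weak convergence of reward-inaction learning to the replicator equation. Bournez and Cohen [3] use martingales to study the running time of variants in which one player updates per round. For unweighted congestion games, Kleinberg, Piliouras and Tardos [8] show that the dynamic generically selects pure equilibria. Panageas and Piliouras [11] prove pointwise convergence in the linear case. With large steps, multiplicative weights can be chaotic on two links [9], but that effect plays no part here.

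The closest lower bounds are those of Panageas, Patris, Skoulakis and Cevher [10] for fictitious play and of Anagnostides, Panageas, Patris and Sandholm [1] for regularized leaders, including multiplicative weights. The latter obtain $2^{\Omega(m\log m)}$ rounds in specially designed m × m potential games. They also give an upper bound $\exp(O(1/\varepsilon^2))$ for lazy alternating dynamics to reach an ε-equilibrium.

Our lower bound uses the same inertia as these papers: an action that has long been bad recovers slowly. Their bounds are larger, but they rely on a freely chosen payoff table, whereas we can choose only the weights and one offset. To our knowledge, neither a superpolynomial lower bound nor a subexponential upper bound was known for the replicator equation with weighted players on two links.

Improvement paths on identical machines are studied in [4, 5], and our division of a path into legs is the usual argument for the quadratic bound. We also use two classical ideas. The multipopulation replicator flow preserves volume in logarithmic coordinates [12], and a competitive system becomes cooperative when time is reversed [6]. Hofbauer, Sorin and Viossat [7] relate time averages of the replicator equation to best-response dynamics. Section 6.2 gives a quantitative link of this kind for our games.

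## 3. The Two-Link Traffic Model

Two parallel links, named + and −, join a source to a destination. Player i ∈ [N] sends an unsplittable weight $\omega_i>0$, and $\sum_i\omega_i=1$. The latencies are

$$\ell_\pm(f)=f/2+\beta_\pm,\qquad 0<\beta_\pm\le 1/2 .$$

The slope 1/2 is a normalization that keeps latencies in [0, 1].

**Definition 3.1.** Let 0 < ε ≤ 1/2. The game is *ε-separated* if every $\omega_i\ge\varepsilon$ and, in every pure profile, a player who switches links changes her latency by at least ε in absolute value.

Every game without ties is ε-separated for some ε. Throughout,

$$\rho=1+\sqrt2,\qquad \Psi(x)=\exp\Big(\frac{\ln^2x}{2\ln\rho}\Big),$$

and all implied constants are absolute.

### 3.1. Game theoretic settings

Let $q_i$ be the probability that player i uses link +. Write $Q=(q_i)$ and $s_i=2q_i-1$. Pure profiles are vectors $\sigma\in\{-1,1\}^N$, and distances between mixed profiles Q are taken in the maximum norm. For a scale L > 0, put

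$$w_i=L\omega_i,\qquad h=2L(\beta_+-\beta_-),$$

$$M(s)=h+\sum_jw_js_j,\qquad D_i(s)=M(s)-w_is_i .$$

The expected latency of i on + minus her expected latency on − is $D_i(s)/(2L)$, which does not depend on $s_i$. A move of i from σ is thus *improving* exactly when $\sigma_iD_i(\sigma)>0$. An *improvement path* is a sequence of improving moves.

**Remark 3.1.** Conversely, take any $w_i\ge1$ and h with $|h|<L:=\sum_iw_i$ and $|D_i(\sigma)|\ge1$ for all i and σ. These data come from a game that is ε-separated for every ε ≤ 1/(2L).

## 4. Distributed Algorithm

**Definition 4.1 (Linear reward-inaction).** Fix a step size 0 < b < 1. In each round, player i draws a link according to $q_i$ and receives the reward $r_i$, equal to one minus her latency. She replaces $q_i$ by $q_i+br_i(\chi_i-q_i)$, where $\chi_i$ is 1 if she drew + and 0 otherwise.

**Proposition 4.1** ([13]; see also [2, Proposition 4.1]). *Fix the game and the initial profile. As b → 0, the profile at round ⌊t/b⌋ converges in probability, uniformly on bounded intervals of t, to the solution Q(t) of*

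$$\frac{dq_i}{dt}=-q_i(1-q_i)\frac{D_i(s)}{2L}.\tag{1}$$

### 4.1. Evolution over time

Set $y_i=\frac12\ln\frac{q_i}{1-q_i}$, so that $s_i=\tanh y_i$, and measure time in units of 4L. Then (1) becomes

$$y_i'=-D_i(s)=w_is_i-M(s).\tag{2}$$

The theorems are stated in the time of (1). All proofs and the remaining propositions use the time of (2). We often use the bound $1-\tanh y\le2e^{-2y}$.

Up to an affine change, the potential of [2] is $F=M(s)^2+\sum_iw_i^2(1-s_i^2)$, the expectation of $M(\sigma)^2$. Differentiating gives

$$F'=-2\sum_ic_iD_i(s)^2,\qquad c_i:=w_i(1-s_i^2).\tag{3}$$

## 5. A Game That Is Learned Slowly

### 5.1. The weights

Let $p_{-1}=p_0=1$ and $p_k=2p_{k-1}+p_{k-2}$. The *main players* k = 1, …, n have weights

$$w_k=p_k-p_{k-1}=p_{k-1}+p_{k-2}.$$

These are 2, 4, 10, 24, …, twice the Pell numbers. We have $w_k=\Theta(\rho^k)$ and

$$\sum_{j<k}w_j=p_{k-1}-1\le w_k-1,\qquad 2w_{k-1}\le w_k\le3w_{k-1}\quad(k\ge2).$$

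We add m *starters* of weight $v=aw_n$ and set $h=p_{n-1}-mv$. The integers m and a are absolute constants, chosen in this order so that

$$\tfrac12\ln(m/16)\ge10^4+1,\qquad a\ge100,\qquad 15\,m\,a\,e^{-a/100}\le10^{-3}.$$

These constants are very large, and we have not optimized them. The weights are even and h is odd, so Remark 3.1 applies, with $L=\Theta(\rho^n)$.

Put $d_k=(-1)^{n-k}$. Let σ\* place the starters on + and main player k on $-d_k$. The *error* of a player is the probability that she does not use her link in σ\*.

**Proposition 5.1.** *The profile σ\* is the only Nash equilibrium. If no player can lower her expected latency by more than 1/(16L²), then every error is at most 1/(4L).*

**Proof.** Order the players as follows: the starters, then n, n−1, …, 1. A starter l always has $D_l\le3w_n-v\le-1$. If the players preceding k follow σ\*, their contribution to M, together with h, is $d_kp_{k-1}$. This follows by induction from $p_{k-1}-w_k=-p_{k-2}$. Then $d_kD_k\ge p_{k-1}-\sum_{j<k}w_j=1$, so k strictly prefers $-d_k$. This proves the first claim.

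If the players preceding i have errors at most 1/(4L), they shift $D_i$ by at most 1/2. Player i then gains at least her error divided by 4L by adopting $\sigma^*_i$. The second claim follows by induction. □

### 5.2. One phase

Suppose that all heavier players have reached σ\*, while player k and all lighter players are on $d_k$. The lighter players leave first, and this removes almost all of k's incentive to leave. During her long wait they commit strongly to $-d_k$. When she finally joins them, player k−1 is in the same situation with the signs reversed.

To make this precise, let

$$e_k=M(s)-d_kp_{k-1}-\sum_{j\le k}w_js_j .$$

This measures how far the heavier players are from σ\*.

**Definition 5.1.** Player k is *ready* at time $t_k$ with *height* $Y\ge10^4$ if

- (a) $d_ky_k(t_k)=Y$, and $0\le d_ky_j(t_k)\le1.01Y$ for all j < k;
- (b) $|e_k(t)|\le10^{-3}w_ke^{-\lambda(t-t_k)}$ for all $t\ge t_k$, where $\lambda=\max(1,w_k/Y)$.

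**Proposition 5.2.** *Suppose that $w_k\ge10^5$ and that k is ready at $t_k$ with height Y. Then k−1 is ready at some time $t_{k-1}\ge t_k+Y/20$ with height at least $w_kY/100$. At every time in $[t_k,t_{k-1}]$, some player has error at least 1/2.*

**Proof.** By symmetry, take $d_k=1$ and $t_k=0$. Write $w=w_k$ and $U=\sum_{j<k}w_j(1+s_j)\in[0,2w-2]$. Equation (2) gives

$$y_k'=-(1+U+e_k),\qquad y_j'=y_k'+w_js_j-ws_k\quad(j<k).$$

Hence $|y_k'|\le3w$ and $|y_j'|\le4w$. Also $\int_0^\infty|e_k|\le Y/1000$, so $y_k\to-\infty$. Let $t_a<t_b<t_c$ be the first times at which $y_k$ equals Y/10, 2 and −10. Since tanh 2 > 0.96,

$$y_j'\le-0.45w\quad\text{and}\quad(y_j-y_k)'\le-0.45w\qquad\text{on }[0,t_b].\tag{4}$$

*The wait.* We have $t_a\ge0.3Y/w$, so (4) gives

$$y_j(t_a)\le(0.1+0.01-0.135)Y=-0.025Y .$$

On $[t_a,t_b]$ it follows that $U\le2we^{-0.05Y-0.9w(t-t_a)}$, whose integral is at most 1. Integrating $y_k'$ over this interval gives $Y/10-2\le t_b+1+Y/1000$. Thus $t_b\ge Y/20\ge500$.

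*The crossing.* For $t\ge t_b$, condition (b) gives

$$|e_k(t)|\le10^{-3}we^{-w/20}e^{-(t-t_b)}\le0.01e^{-(t-t_b)}.$$

So $y_k'\le-1/2$ from $t_b$ on, and $t_c\le t_b+24$. On $[t_b,t_c]$, every j < k therefore satisfies

$$y_j\le1.01Y-0.45wt_b+96w\le-0.2wt_b\le-wY/100.\tag{5}$$

Player k has error at least 1/2 on $[0,t_b]$, and player k−1 has error at least 1/2 on $[t_b,t_c]$. Put $t_{k-1}=t_c$ and $Y'=-y_{k-1}(t_c)\ge wY/100$.

*Condition (a).* Let j < k−1. The derivative of $y_{k-1}-y_j$ is $w_{k-1}s_{k-1}-w_js_j$. It is always at most w, and it is negative when $y_{k-1}\le-2$. By (4) and (5), the latter holds on $[3Y/w,t_c]$. At $t_c$ we thus have $y_{k-1}-y_j\le4.01Y\le0.01Y'$. With (5), this gives $0\le-y_j(t_c)\le1.01Y'$.

*Condition (b).* We have $e_{k-1}=e_k+w(1+s_k)$. For $t\ge t_c$,

$$|e_{k-1}(t)|\le(0.01+2we^{-20})e^{-(t-t_c)}\le10^{-3}w_{k-1}e^{-(t-t_c)}.$$

This is the required bound, because $Y'\ge w_{k-1}$. □

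### 5.3. The lower bound

**Theorem 1.** *There is a constant C such that, for all sufficiently small ε, some ε-separated game with O(ln(1/ε)) players and a unique Nash equilibrium has the following property. For every $Q(0)\in[1/4,3/4]^N$ and every $t\le\varepsilon^C\Psi(1/\varepsilon)$, the solution Q(t) of (1) is at distance at least 1/5 from the equilibrium, and some player can lower her expected latency by more than ε²/4.*

**Proof.** Take the game of Section 5.1 with the largest n such that 2L ≤ 1/ε. Then $n=\log_\rho(1/\varepsilon)-O(1)$. We first show that player n is ready at $t_n=1/(100w_n)$.

Let $G=v\sum_l(1-s_l)$, summed over the starters, and let $\Gamma(t)=\int_0^tG$. Then $e_n=-G$. For a main player j and a starter l, equation (2) gives

$$|y_j'-G|\le3w_n,\qquad v/2\le y_l'\le G+2v,$$

where the lower bound uses $G\ge v(1-s_l)$. Initially every $|y_i|$ is below 0.55.

The lower bound on $y_l'$ gives $G(t)\le15mve^{-vt}$. By the choice of a, we get $G(t)\le10^{-3}w_ne^{-v(t-t_n)}$ for $t\ge t_n$.

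The upper bound on $y_l'$, together with $1-\tanh y\ge e^{-2y}$ for y ≥ 0, gives $G\ge mve^{-2-2\Gamma-4vt}$. Integrating $(e^{2\Gamma})'$ over [0, 1/v] yields $e^{2\Gamma(1/v)}\ge m/16$. Since $t_n\ge1/v$, we obtain $\Gamma(t_n)\ge10^4+1$.

On $[0,t_n]$, each main player has $|y_j-\Gamma|\le0.58$. So n is ready at $t_n$. Moreover $y_n\ge-0.58$ on this interval, so her error exceeds 1/5 there.

Let $k_0$ be the least index with $w_{k_0}\ge10^5$, and apply Proposition 5.2 for $k=n,\dots,k_0$. Some error is at least 1/5 at all times up to

$$\prod_{k=k_0+1}^n\frac{w_k}{100}=\rho^{n^2/2-O(n)}\ge\varepsilon^{C}\Psi(1/\varepsilon).$$

Returning to the time of (1) only lengthens this interval. Proposition 5.1 gives the last claim, since ε²/4 ≤ 1/(16L²). □

## 6. Convergence Time in Separated Games

Now fix any ε-separated game. Take L = 1/ε and W = ⌈2/ε⌉. Then

$$w_i\ge1,\qquad|D_i(\sigma)|\ge1,\qquad|h|+\sum_iw_i\le W .$$

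In particular N, |M| and $|y_i'|$ are at most W. An improving move of i requires $\sigma_iM(\sigma)\ge w_i+1$. So every pure profile that is not an equilibrium has $|M(\sigma)|\ge2$.

Let $\kappa=\frac12\ln(200W)$. A time is *clean* if $|y_i|\ge\kappa$ for all i. Its *profile* is then σ = sign(y), and

$$\sum_iw_i|s_i-\sigma_i|\le2We^{-2\kappa}=1/100.\tag{6}$$

The trajectory is *captured* at a clean time whose profile is a Nash equilibrium. By (6), we then have $(\sigma_iy_i)'\ge0.99$ for all i, and this persists forever. It suffices to bound the time of capture.

### 6.1. Players are rarely undecided

**Proposition 6.1.** *Let T ≥ 1 and 0 < δ ≤ 1/2, and let Q(0) be uniform in $[1/4,3/4]^N$. With probability at least 1−δ, the set $\{t\le T:\min_i|y_i(t)|\le\kappa+1\}$ has measure $O(W^3\ln(WT/\delta))$.*

**Proof.** Put

$$I=\int_0^T\sum_{i<j}\sqrt{c_ic_j}\,dt,\qquad R=1+WT,\qquad\Lambda=\frac N2\ln\frac{(4R)^N}{\delta}.$$

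Let X be the set of starts $y(0)\in[-1,1]^N$ with I ≥ Λ. The flow $\varphi_t$ of (2) preserves volume, because $y_i'$ does not depend on $y_i$. Also $\varphi_T(X)\subset[-R,R]^N$.

The linearization of the backward flow is $\xi_i'=\sum_{j\ne i}c_j\xi_j$. Start it from $\mathbf 1=(1,\dots,1)$. The $\xi_i$ stay positive, and

$$\Big(\sum_i\ln\xi_i\Big)'=\sum_{i<j}\Big(c_j\frac{\xi_j}{\xi_i}+c_i\frac{\xi_i}{\xi_j}\Big)\ge2\sum_{i<j}\sqrt{c_ic_j}.$$

After time T, the inequality of arithmetic and geometric means gives $\sum_i\xi_i\ge Ne^{2I/N}$.

So for every z, the function $u\mapsto\sum_i\varphi_{-T}(z+u\mathbf1)_i$ is increasing. Where $z+u\mathbf 1\in\varphi_T(X)$, its value lies in [−N, N] and its derivative is at least $Ne^{2\Lambda/N}$. These u thus have measure at most $2e^{-2\Lambda/N}$. Integrating over $z\in[-2R,2R]^{N-1}\times\{0\}$ gives vol X ≤ δ. The density of y(0) is at most 1, so I < Λ with probability at least 1−δ.

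If $|y_i|\le\kappa+1$, then $c_i\ge e^{-2\kappa-2}\ge1/(1500W)$. When I < Λ, the times at which this holds for two or more players have measure at most 1500WΛ.

When it holds for exactly one player i, we have $|D_i(s)|\ge0.99$, and (3) gives $F'\le-1/(1500W)$. Since 0 ≤ F ≤ W², these times have measure at most 1500W³. □

### 6.2. Approximating the trajectory by an improvement path

Several players may change links together, and such a change need not obviously split into improving moves. We show that it does when the observation times are well chosen. Let $S(t)=\int_0^tM(s)$. By (2),

$$(y_i+S)'=w_is_i.\tag{7}$$

**Proposition 6.2.** *Let $t_1<t_2$ be clean times whose profiles σ and σ′ are not equilibria. Suppose that $S-S(t_1)$ does not change sign on $[t_1,t_2]$. Then an improvement path leads from σ to σ′, with each player moving at most once.*

**Proof.** By symmetry, assume $S\ge S(t_1)$ on the interval. Then $M(s(t_1))\ge0$, so M(σ) ≥ 2.

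If $\sigma_i=-1$, then $y_i+S$ decreases as long as $y_i<0$, by (7). Hence $y_i\le-\kappa$ throughout $[t_1,t_2]$. So σ′ arises from σ by moving a set A of players from + to −.

If M(σ′) ≥ 0, move these players in any order. Player i moves when $M\ge2w_i$, so each move is improving.

Suppose that M(σ′) = −μ ≤ −2. We claim that some r ∈ A has $w_r>\mu-1/2$. Assume not, and let t\* be the last time in $[t_1,t_2]$ at which $M(s)=-\mu+1/2$. On $[t^*,t_2]$, every i ∈ A has $y_i'\ge-w_i+\mu-1/2\ge0$. Hence $y_i(t^*)\le y_i(t_2)\le-\kappa$. Thus every player with $\sigma_i'=-1$ has $y_i(t^*)\le-\kappa$. This gives $M(s(t^*))\le-\mu+1/100$, a contradiction.

Now $D_r(\sigma')=w_r-\mu>-1/2$, and separation forces $D_r(\sigma')\ge1$. Let r move last. Her move is improving and is made from a profile with M > 0. The earlier moves are then improving by the first case. □

**Definition 6.1.** A *timed path* on [0, T] is an improvement path $\sigma^0,\dots,\sigma^g$ with dates $0=\tau_0\le\tau_1\le\dots\le\tau_{g+1}=T$. The move leading to $\sigma^l$ has date $\tau_l$. Put $\sigma(t)=\sigma^l$ on $[\tau_l,\tau_{l+1})$, and

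$$z_i(t)=-\int_0^tD_i(\sigma(u))\,du .$$

The path has *tolerance* B if $\sigma_i^lz_i(t)\ge-B$ for all i, all l and all $t\in[\tau_l,\tau_{l+1}]$.

**Proposition 6.3.** *Let T be an integer and H ≥ 1, and suppose that all $|y_i(0)|\le1$. Assume that there is no capture in [0, T] and that the set in Proposition 6.1 has measure at most H/W. Then either T ≤ 3H², or there is a timed path on [0, T] with tolerance 12WH² whose last profile is not an equilibrium.*

**Proof.** Cut [0, T] into closed slots of length 1/W. Let E be the union of the slots containing a time that is not clean. Throughout such a slot, some $|y_i|$ is at most κ+1. So there are at most H such slots, and S(E) is a finite union of closed intervals of total length at most H.

The complement of E consists of at most H+1 intervals. On each of them:

- the profile is constant and is not an equilibrium;
- S is monotone, with |S′| ≥ 1;
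- each $y_i$ is monotone, with $|y_i'|\ge1/2$.

Call t *good* if S(t) ∉ S(E). The good times lie outside E and form finitely many relatively open intervals. The other times have measure at most H/W + (H+1)H < 3H². If T > 3H², good times therefore exist.

Let J and J′ be consecutive maximal intervals of good times, and let $t_1\in J$. The function S is strictly monotone on J and takes values in S(E) between J and J′. So $S-S(t_1)$ does not vanish on $(t_1,t_2]$ if $t_2\in J'$ is close enough to the left end of J′. Proposition 6.2 joins the profiles of J and J′ by an improvement path. Date all its moves at the left end of J′. Concatenating these pieces gives a timed path that agrees with the true profile at every good time.

On each interval of the complement of E, the integral of $1-|s_i|$ is at most $2e^{-2\kappa}\le1$. Therefore

$$\int_0^T|s_i-\sigma_i(t)|\,dt\le6H^2+H+1\le8H^2,$$

and so $|y_i-z_i|\le1+8WH^2$.

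Finally, let $t\in[\tau_l,\tau_{l+1}]$. Within distance 3H² of t there is a good time at which $y_i$ has sign $\sigma_i^l$. For an intermediate profile between J and J′, this holds because each player moves at most once. Hence $\sigma_i^ly_i(t)\ge-3WH^2$, and the stated tolerance follows. □

### 6.3. The duration of a timed path

**Proposition 6.4.** *If a timed path on [0, T] has tolerance B ≥ 1 and its last profile is not an equilibrium, then $T\le B\,\Psi(W)\,W^{O(1)}$.*

**Proof.** *Step 1: legs.* Call ν = |M(σ)| the *imbalance*. A mover i leaves the link sign M(σ), satisfies $w_i\le\nu-1$, and lowers the imbalance to $|\nu-2w_i|$.

Call the move a *pass* if $2w_i\le\nu$, and a *turn* otherwise. A pass lowers ν by exactly $2w_i$. A turn reverses the sign of M and leaves $\nu\le w_i-1$.

Cut the path into *legs*, each closed by a turn or by the last move. Let leg k be closed by player $r_k$, of weight $v_k$, at date $\theta_k$, and put $\theta_0=0$. All moves of leg k leave the same link $d_k$. We have $d_{k+1}=-d_k$ and $v_{k+1}\le v_k-2$. Say that a player *lags* in leg k if she is on $d_k$ just before its closing move.

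Let k < k′, and let A be a set of players of weights at most $v_{k'}$. If each of them moves strictly between the closing moves of legs k and k′, then

$$v_k\ge v_{k'}+2\sum_{i\in A}w_i.\tag{8}$$

Indeed, the imbalance stays in $(v_{k'},v_k)$ during that period, so these moves are passes.

*Step 2: a clock.* Put $Z(t)=B+\int_0^t\nu$, and call $\ln(Z(\theta_k)/Z(\theta_{k-1}))$ the *cost* of leg k. Before $\theta_k$ we have $\nu>v_k$, so $|z_{r_k}(\theta_{k-1})|\le2(Z(\theta_{k-1})-B)$.

During leg k, the quantity $d_kz_{r_k}$ decreases at rate $\nu-v_k$ and stays at least −B. Let $u\in[\theta_{k-1},\theta_k]$, and suppose that $\nu\ge\nu_0>v_k$ on $[\theta_{k-1},u)$. The rate there is at least $(1-v_k/\nu_0)\nu$, so

$$Z(u)\le\Big(1+\frac{2\nu_0}{\nu_0-v_k}\Big)Z(\theta_{k-1}).\tag{9}$$

Taking $\nu_0=v_k+1$ shows that leg k costs at most $\ln(5v_k)$.

*Step 3: clearing legs.* Call leg k *clearing* if none of $r_{k+1},r_{k+2},\dots$ lags in it. Let $\mu_1<\dots<\mu_n$ be the closing weights of the clearing legs. We claim that

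$$\mu_{l+1}\ge\mu_l+2\min(\mu_l,\ \mu_1+\dots+\mu_{l-1}).\tag{10}$$

Let k < k′ be the legs with $v_k=\mu_{l+1}$ and $v_{k'}=\mu_l$.

- If $d_k=d_{k'}$, then $r_{k'}$ moves between the two closing moves, since she lags in k′ but not in k.
- If $d_k=-d_{k'}$, then every $r_j$ with j > k′ moves between them, since she lags in neither leg.

In both cases (8) gives (10).

The numbers of Section 5.1 satisfy, for i ≥ 1,

$$p_i=p_{i-1}+2(p_{-1}+\dots+p_{i-2}),\qquad p_{-1}+\dots+p_{i-2}\le p_{i-1}.$$

Induction on i in (10) therefore gives $\mu_{l+i}\ge p_{i-1}\mu_l\ge\rho^{i-1}\mu_l$. Hence $1\le\mu_{n-i}\le W\rho^{1-i}$ and n = O(ln W). The clearing legs cost in total at most

$$n\ln(5\rho)+\sum_{i\ge0}\max(0,\ln W-i\ln\rho)=\frac{\ln^2W}{2\ln\rho}+O(\ln W).\tag{11}$$

*Step 4: the other legs cost O(ln W) in total.* For each $x\in\{(3/2)^j:j\ge0\}$, the legs with $x\le v_k<3x/2$ form a *block* of consecutive legs. There are O(ln W) nonempty blocks. Let $x^-$ be the largest weight of a player that is at most x/2, or 1/2 if there is no such player.

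Fix a block that contains a leg which is not clearing. Let k be the last such leg, and let a be the first leg of the block. Let u be the date of the first profile with imbalance at most 2x. The last leg of the path is clearing, so leg a ends in a turn, and hence $u\le\theta_a$. We have

$$Z(u)\le9Z(\theta_{a-1}).\tag{12}$$

This is trivial if $u\le\theta_{a-1}$, and otherwise it follows from (9) with $\nu_0=2x$.

Next, let k′ ≥ a satisfy $v_{k'}\ge2x/3$, and let j be a player with $w_j<v_{k'}$ who lags in leg k′. We claim that

$$Z(\theta_{k'})\le\Big(1+\frac{4x}{v_{k'}-w_j}\Big)Z(u).\tag{13}$$

Write $r=r_{k'}$. A move of r from an imbalance at most 2x leaves an imbalance at most $v_{k'}$, so it is her last move. Thus r is on $d_{k'}$ throughout $[u,\theta_{k'})$. On this interval, $d_{k'}(z_r-z_j)$ grows at rate at least $v_{k'}-w_j$. At u it is at least $-2v_{k'}u\ge-2(Z(u)-B)$. At $\theta_{k'}$ it is at most 2B, because r moves there and j lags. Hence $(v_{k'}-w_j)(\theta_{k'}-u)\le2Z(u)$. Since ν ≤ 2x after u, we obtain (13).

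Since leg k is not clearing, some $r_i$ with i > k lags in it. There are three cases.

- If $v_i<2x/3$, then (13) gives $Z(\theta_k)\le13Z(u)$.
- Otherwise $v_{k+1}\ge2x/3$. If a player of weight at most x/2 lags in leg k or in leg k+1, then (13) gives $Z(\theta_k)\le25Z(u)$.
- In the remaining case, every player of weight at most x/2 moves between the closing moves of legs k and k+1. By (8), $v_k-v_i\ge v_k-v_{k+1}\ge2x^-$. This also holds if there is no such player. Applying (13) to $r_i$ gives $Z(\theta_k)\le(1+2x/x^-)Z(u)$.

With (12), the legs a, …, k together cost at most $\ln(x/(2x^-))+O(1)$.

Consider the intervals $(x^-,x/2]\subset[1/2,W]$ of the nonempty blocks. If $x_1\le(2/3)^3x_2$ index two such blocks, then the first has a closing weight in $[x_1,x_2/2)$. So $x_2^-\ge x_1$, and the two intervals are disjoint. Each point thus lies in at most three intervals, and $\sum_x\ln(x/(2x^-))\le3\ln(2W)$. This completes Step 4.

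*Step 5: conclusion.* Before the last move, ν ≥ 2. So (11) and Step 4 give

$$\tau_g\le Z(\tau_g)\le B\,\Psi(W)\,W^{O(1)}.$$

Some player i has an improving move from $\sigma^g$. After $\tau_g$, the quantity $\sigma_i^gz_i$ decreases at rate at least 1. It starts at most $W\tau_g$ and stays at least −B. Hence $T\le(W+1)\tau_g+B$. □

### 6.4. The matching bound

**Theorem 2.** *There is a constant C with the following property. Consider any ε-separated game, let 0 < δ ≤ 1/2, and draw Q(0) uniformly from $[1/4,3/4]^N$. Put*

$$T^*=\varepsilon^{-C}\,\Psi(1/\varepsilon)\ln^2(1/\delta).$$

*With probability at least 1−δ, the solution of (1) converges to a pure Nash equilibrium, and its distance from that equilibrium is at most $\varepsilon e^{-\varepsilon(t-T^*)/4}$ for all $t\ge T^*$.*

**Proof.** Let $T=\lceil W^{C_1}\Psi(W)\ln^2(1/\delta)\rceil$, with $C_1\ge1$ to be chosen. With probability at least 1−δ, Proposition 6.1 supplies the measure bound needed in Proposition 6.3, with

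$$H=O(W^4\ln(WT/\delta))=O(C_1W^5\ln(1/\delta)).$$

Suppose that this event occurs and that there is no capture in [0, T]. Propositions 6.3 and 6.4 then give

$$T\le C_1^2\,W^{C_0}\,\Psi(W)\ln^2(1/\delta)$$

for an absolute constant $C_0$. Since W ≥ 4, this is false when $C_1$ is a large enough constant.

So capture occurs by time T, at some equilibrium σ. For t ≥ T, the probability that i does not use $\sigma_i$ is at most $e^{-2\sigma_iy_i}\le\varepsilon e^{-(t-T)}$. Multiplying times by 4/ε and using $\Psi(W)\le\varepsilon^{-O(1)}\Psi(1/\varepsilon)$ completes the proof. □

**Remark 6.1.** Some starts must be excluded. If $\beta_+=\beta_-$, the uniform profile is stationary, so it never approaches a pure profile.

Combining Theorem 1 with Theorem 2 for δ = 1/4 gives the main result.

**Theorem 3.** *For an ε-separated game and Q(0) uniform in $[1/4,3/4]^N$, consider the median of the first time at which the solution of (1) is within 1/10 of a Nash equilibrium. As ε → 0, the supremum of this median over all ε-separated games is*

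$$\exp\Big(\frac{\ln^2(1/\varepsilon)}{2\ln(1+\sqrt2)}+O(\ln(1/\varepsilon))\Big).$$

*The same holds for the time after which the solution stays within 1/10 of one pure equilibrium.*

Proposition 4.1 transfers both bounds to the algorithm, for fixed small ε and b → 0. In the game of Theorem 1, the probability of coming within 1/10 of the equilibrium during the first $\varepsilon^C\Psi(1/\varepsilon)/b$ rounds tends to 0. In every ε-separated game, from the random start of Theorem 2, the profile at round ⌊T\*/b⌋ is within 1/10 of a pure equilibrium with probability at least 1−δ−o(1).

## 7. Conclusion

For ε-separated games on two links of equal slope, the worst-case convergence time of the replicator equation from a random central start is quasi-polynomial in 1/ε, and we have determined it up to a polynomial factor. One mechanism explains both bounds. A long wait multiplies the elapsed time by about the weight of the waiting player. Between two such waits the lighter players must change links, which makes the weights of the waiting players shrink at an asymptotic rate of at least 1+√2.

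We have not treated unequal slopes, ties, three or more links, or a fixed step size b. In particular, it would be interesting to know whether the time remains quasi-polynomial for every fixed number of parallel links.
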